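# A short proof of the completeness of the semigraphoid axioms for saturated premises

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gyssens, Niepert, and Van Gucht proved that, over a finite universe, the strong union and strong contraction rules add nothing to the semigraphoid axioms when all premises are saturated conditional independence (CI) statements. Their proof simulates each inference rule on saturated statements, which for strong contraction takes a calculation on three overlaid partitions of the universe. We give a self-contained proof without this simulation. After a check that the rules are valid in propositional logic, it consists of one induction, whose step applies the weak contraction rule once. The same induction gives their normal form for derivations. It also gives completeness of the semigraphoid axioms, for saturated premises, when CI statements are read as embedded multivalued dependencies, disjunctive association rules, or independences in discrete probability distributions.

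*Keywords:* conditional independence, saturated statement, semigraphoid axioms, normal form, completeness

## 1. Introduction

A conditional independence (CI) statement $I(A,B\mid C)$ involves three disjoint subsets of a finite universe $S$. It can express an embedded multivalued dependency in a relation [1], a disjunctive association rule in a collection of baskets [2], or an independence in a probability distribution [3]. The semigraphoid axioms [4], called System $\mathcal G$, are sound under all three readings [5].

A statement is *saturated* if it mentions every element of $S$. For saturated premises and a saturated conclusion, Malvestuto [6] and Geiger and Pearl [7] axiomatized probabilistic implication by a System $\mathcal S$ that only handles saturated statements. For arbitrary statements, Niepert et al. [8, 9] studied a System $\mathcal A$, which strengthens $\mathcal G$ with the rules of strong union and strong contraction.

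Gyssens, Niepert, and Van Gucht [10, Theorem 1] proved that $\mathcal A$ and $\mathcal G$ derive the same statements from saturated premises. They deduced this from a normal form [10, Proposition 2]: each statement derivable under $\mathcal A$ from such premises extends to a saturated statement derivable under $\mathcal S$. To obtain the normal form, they simulate the rules of $\mathcal A$ in $\mathcal S$ one at a time. The case of strong contraction alone involves eleven sets, a diagram of their intersections, and a chain of six derived statements.

We prove both results without simulating these rules. To saturate $I(A,B\mid C)$, we find a derivable saturated statement $I(V,U\mid C)$ with $A\subseteq V$ and $U\neq\emptyset$. We move all of $U$ into the conditioning set, apply induction, and move $U$ back by weak contraction. Strong contraction appears only in a two-line validity check.

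Several ingredients are known. The propositional reading of dependencies and its link with two-tuple relations are due to Sagiv et al. [11]. Our Lemma 1 restates the easy half of the semi-lattice characterization of System $\mathcal A$ [8, Proposition 3.5]. Arguments that enlarge the conditioning set occur in [7, 8].

The closest earlier argument is that of Kenig and Suciu [12, Theorems 4.1 and 4.4], who prove entropy inequalities for saturated premises; Kenig [13] later sharpened their bound. They first treat statements $I(a,b\mid C)$, conditioning on one more variable at a time, and then assemble general statements by the chain rule. We select a premise in the singleton case exactly as they do. Read syntactically and combined with Lemma 1, their two stages would also give the equivalence of $\mathcal A$ and $\mathcal G$, but they pass through unsaturated statements and do not give the normal form. Another possible route is the dependency basis of database theory [1, 14], which must first be constructed and then shown to yield countermodels.

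Our contribution is the induction in Proposition 2. Because it moves an entire side of a statement, one step serves for singletons and for larger sets, and every statement it derives is saturated. It needs no separate assembly stage and no dependency basis.

## 2. Preliminaries

The universe $S$ is finite throughout. Juxtaposition denotes union, an element is identified with its singleton, and $\overline C=S-C$.

**Definition 1.** A *CI statement* is a triple of pairwise disjoint subsets of $S$, written $I(A,B\mid C)$. We call $A$ and $B$ its *sides* and $C$ its *conditioning set*. It is *saturated* if $ABC=S$.

Figure 1 lists the three systems. We apply the rules of $\mathcal S$ to saturated statements only. For a system $\mathcal I$, we write $\mathcal C\vdash_{\mathcal I}\sigma$ if the statement $\sigma$ can be derived from the set of statements $\mathcal C$ by the rules of $\mathcal I$.

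| Rule | Form | Systems |
|---|---|---|
| Triviality | $I(A,\emptyset\mid C)$ | $\mathcal A,\mathcal G,\mathcal S$ |
| Symmetry | $I(A,B\mid C)\to I(B,A\mid C)$ | $\mathcal A,\mathcal G,\mathcal S$ |
| Decomposition | $I(A,BD\mid C)\to I(A,B\mid C)$ | $\mathcal A,\mathcal G$ |
| Contraction | $I(A,B\mid CD)\wedge I(A,D\mid C)\to I(A,BD\mid C)$ | $\mathcal A,\mathcal G$ |
| Strong union | $I(A,B\mid C)\to I(A,B\mid CD)$ | $\mathcal A$ |
| Strong contraction | $I(A,B\mid C)\wedge I(D,E\mid AC)\wedge I(D,E\mid BC)\to I(D,E\mid C)$ | $\mathcal A$ |
| Weak union | $I(A,BD\mid C)\to I(A,B\mid CD)$ | $\mathcal G,\mathcal S$ |
| Weak contraction | $I(A,B\mid CD)\wedge I(AB,D\mid C)\to I(A,BD\mid C)$ | $\mathcal S$ |

*Figure 1: Systems $\mathcal A$, $\mathcal G$, and $\mathcal S$.*

**Proposition 1.** *Derivability under $\mathcal S$ implies derivability under $\mathcal G$, which implies derivability under $\mathcal A$.*

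PROOF. Weak contraction follows from contraction once $I(AB,D\mid C)$ has been reduced to $I(A,D\mid C)$ by symmetry and decomposition. Weak union is decomposition followed by strong union. ∎

**Definition 2.** A set $X\subseteq S$ *satisfies* $I(A,B\mid C)$ if
$$C\subseteq X\quad\Longrightarrow\quad A\subseteq X\ \text{ or }\ B\subseteq X,$$
and *violates* it otherwise. We write $\mathcal C\models\sigma$ if every set that satisfies all members of $\mathcal C$ satisfies $\sigma$.

**Lemma 1.** *A set that satisfies the premises of a rule of $\mathcal A$ satisfies its conclusion. In particular, $\mathcal C\vdash_{\mathcal A}\sigma$ implies $\mathcal C\models\sigma$.*

PROOF. Triviality and symmetry are clear. Decomposition weakens the right-hand side of the implication in Definition 2, and strong union strengthens its left-hand side. For the other two rules, let $X\supseteq C$ satisfy the premises.

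- *Contraction.* If $A\not\subseteq X$, the second premise gives $D\subseteq X$, and then the first gives $B\subseteq X$.
- *Strong contraction.* The first premise gives $AC\subseteq X$ or $BC\subseteq X$. The second or third then gives $D\subseteq X$ or $E\subseteq X$. ∎

## 3. Main result

**Definition 3** ([10]). A saturated statement $I(A',B'\mid C)$ with $A\subseteq A'$ and $B\subseteq B'$ is a *saturation* of $I(A,B\mid C)$.

**Proposition 2.** *Let $\mathcal C$ be a set of saturated CI statements. If $\mathcal C\models I(A,B\mid C)$, then some saturation of $I(A,B\mid C)$ is derivable from $\mathcal C$ under $\mathcal S$.*

PROOF. Below, "derivable" means derivable from $\mathcal C$ under $\mathcal S$. We use induction on $|\overline C|+|AB|$. By symmetry, assume $|A|\le|B|$. If $A=\emptyset$, then $I(\emptyset,\overline C\mid C)$ is a derivable saturation. So let $A\ne\emptyset$.

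We first find a derivable saturated statement
$$I(V,U\mid C)\qquad\text{with } A\subseteq V \text{ and } U\neq\emptyset. \tag{1}$$

- If $|B|\ge2$, pick $b\in B$. By Lemma 1 (decomposition), $\mathcal C\models I(A,b\mid C)$. By induction, this statement has a derivable saturation, which serves as (1).
- Otherwise, $|A|=|B|=1$. The set $C$ violates $I(A,B\mid C)$, so it violates some $I(P,Q\mid R)\in\mathcal C$. Thus $R\subseteq C$, and $P-C$ and $Q-C$ are nonempty. Since $PQR=S$, moving $P\cap C$ and $Q\cap C$ into the conditioning set by weak union and symmetry gives $I(P-C,Q-C\mid C)$. Let $V$ be the side containing the one element of $A$, and let $U$ be the other side.

By Lemma 1 (decomposition and strong union), $\mathcal C\models I(A,B-U\mid CU)$. As $U\neq\emptyset$, induction gives a derivable saturation $I(A',B'\mid CU)$ of this statement. Here $A'B'=\overline{CU}=V$, so weak contraction with (1) yields $I(A',B'U\mid C)$. Since $A\subseteq A'$ and $B\subseteq B'U$, this is a saturation of $I(A,B\mid C)$. ∎

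**Example 1.** Consider the running example of [10], with $S=abcdefgh$,
$$\mathcal C=\{I(adef,bgh\mid c),\ I(bd,efg\mid ach),\ I(ad,efg\mid bch)\},$$
and target $I(d,e\mid ch)$. The set $ch$ violates the first premise, from which weak union gives $I(adef,bg\mid ch)$. Hence $U=bg$, and the new target is $I(d,e\mid bcgh)$. The set $bcgh$ violates the third premise, from which weak union gives $I(ad,ef\mid bcgh)$. This is already a saturation of the new target. Weak contraction now gives the saturation $I(ad,befg\mid ch)$ of the original one.

In the next theorem, (i) ⇔ (iv) is Theorem 1 of [10], and (i) ⇒ (iii) is the normal form of that paper.

**Theorem 1.** *For a set $\mathcal C$ of saturated CI statements and an arbitrary CI statement $\sigma$ over a finite universe, the following are equivalent:*

(i) $\mathcal C\vdash_{\mathcal A}\sigma$;

(ii) $\mathcal C\models\sigma$;

(iii) $\mathcal C\vdash_{\mathcal S}\sigma'$ *for some saturation $\sigma'$ of $\sigma$;*

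(iv) $\mathcal C\vdash_{\mathcal G}\sigma$.

PROOF. Lemma 1 gives (i) ⇒ (ii), and Proposition 2 gives (ii) ⇒ (iii). A statement follows from any of its saturations by decomposition and symmetry, so Proposition 1 gives (iii) ⇒ (iv) ⇒ (i). ∎

Soundness and completeness depend only on which statements are derivable. We therefore also recover Corollary 1 of [10].

**Corollary 1.** *Fix any semantics for CI statements, and consider saturated premises with arbitrary conclusions. Then $\mathcal A$ is sound exactly when $\mathcal G$ is sound, and $\mathcal A$ is complete exactly when $\mathcal G$ is complete.*

## 4. Applications

In [10], completeness for concrete semantics is deduced from earlier completeness theorems for saturated conclusions, together with results on measure-based constraints. Condition (ii) of Theorem 1 makes these unnecessary. The three semantics interpret $I(A,B\mid C)$ as follows.

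- *Disjunctive association rules.* A model is a collection of subsets of $S$, called baskets. The statement holds if every basket satisfies it in the sense of Definition 2.
- *Embedded multivalued dependencies.* A model is a relation over $S$. The statement holds if, whenever two of its tuples $t,t'$ agree on $C$, some tuple of the relation agrees with $t$ on $AC$ and with $t'$ on $BC$.
- *Probabilistic independence.* A model is a discrete joint distribution of the variables in $S$, not necessarily strictly positive. The statement holds if $A$ and $B$ are independent given $C$.

The next lemma is the standard two-tuple construction [11, 12].

**Lemma 2.** *For each of these semantics and each $X\subseteq S$, there is a model in which exactly the CI statements satisfied by $X$ hold.*

PROOF. For association rules, take the single basket $X$. For the other two semantics, let $t_0$ be the all-zero tuple, and let $t_1$ be $0$ on $X$ and $1$ elsewhere. Take the relation $\{t_0,t_1\}$, or the uniform distribution on it.

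Consider $I(A,B\mid C)$. If $C\not\subseteq X$, the value on $C$ determines the tuple. If $A\subseteq X$ or $B\subseteq X$, one side is constant. In either case the statement holds. In the remaining case, $X$ violates the statement. The tuples then agree on $C$, but the $A$-value of $t_0$ never occurs with the $B$-value of $t_1$, so the statement fails. ∎

**Proposition 3** ([10, Proposition 3]). *Under each of these three semantics, $\mathcal A$ and $\mathcal G$ are sound and complete for saturated premises and arbitrary conclusions.*

PROOF. We use the standard fact that the statements holding in any one of these models are closed under the rules of $\mathcal G$. For relations and distributions, see [3–5]; for baskets, it follows from Proposition 1 and Lemma 1. So $\mathcal G$ is sound, and Corollary 1 shows that $\mathcal A$ is sound for saturated premises.

Conversely, suppose that a set $\mathcal C$ of saturated statements implies $\sigma$ under one of the three semantics. Then $\mathcal C\models\sigma$ by Lemma 2, and Theorem 1 shows that $\sigma$ is derivable in both systems. ∎

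## 5. Conclusions

For saturated premises over a finite universe, the induction in Proposition 2 yields the equivalence of Systems $\mathcal A$ and $\mathcal G$, the normal form, and completeness for the three semantics above. The proof of Theorem 1 relies on no outside result. The applications rely only on the classical soundness of the semigraphoid axioms.

Unlike the proof in [10], ours does not translate a given $\mathcal A$-derivation step by step. It retains only the propositional implication that the derivation certifies, and builds a new derivation directly from the premises.
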